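\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}

\title{On the sharp learning rate for the convergence of multiplicative weights in affine nonatomic congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how large a constant learning rate can be if multiplicative weights is to reach equilibrium in a nonatomic congestion game. For affine costs, we show that the iterates converge from every positive initial flow whenever each population's learning rate times its equilibrium cost is at most $2$. The network and the number of populations are arbitrary. The constant $2$ is optimal, and it gives the exact carrying capacity of every network of parallel links with linear costs, which was previously known for two links. For costs of any degree greater than one, no positive constant can replace it. As a consequence, gradient descent on multi-class logistic regression with nonnegative features in the unit ball and $C$ balanced classes converges with any step size up to $2C$. The proofs rest on a cyclic inequality for relative entropy.
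\end{abstract}

\section{Introduction}

The multiplicative weights update (MWU) is a standard model of learning in games, and congestion games are a standard place to test it. In the nonatomic setting, \citet{krichene} proved convergence to equilibrium when the learning rate decreases to zero at a suitable speed. A constant rate behaves differently. \citet{palaiopanos} found cycles and chaos in games with two players. \citet{chotibut} then showed that nonatomic games on parallel links have a \emph{carrying capacity}: for a fixed learning rate, the equilibrium becomes unstable once the demand is large enough. They located the capacity exactly for two identical links, and \citet{bielawski} did so for any two links with linear costs. These convergence proofs use the theory of maps of an interval, which is not available for three or more routes.

On a general network, convergence with a constant rate is known when the rate is small compared with a global smoothness constant of the game. Results of this kind are given by \citet{li}, and they also follow from the relative smoothness theory of \citet{bauschke}. They tie the learning rate to the worst congestion that the network can produce, a limitation recently emphasized by \citet{piliouras}. Consider $M$ identical links with unit demand and cost equal to load. Global smoothness allows a rate of order $1$, whereas the equilibrium is locally stable for all rates below $2M$. To our knowledge, the global behavior between these two values has remained open. Local analysis cannot decide it, since for other regularizers a stable equilibrium can coexist with chaos \citep{bielawski}.

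We therefore ask whether the equilibrium cost alone determines a safe learning rate and, if so, what the best constant is. For affine costs the answer is $2$ divided by the equilibrium cost (Theorem~\ref{thm:main}). This holds on every network, with any number of populations, each of which may use its own rate. The bound is attained by every network of two or more parallel links with linear costs (Corollary~\ref{cor:capacity}). For costs of degree greater than one, cycles occur at arbitrarily small multiples of this rate (Theorem~\ref{thm:superlinear}). The closest analogue we know is in population dynamics, where \citet{baigent} used a quadratic Lyapunov function to prove convergence of the planar Ricker map for growth rates up to $2$. That map has no normalization step. For MWU, both the potential and the relative entropy to equilibrium can increase in the range that we cover, so we estimate whole trajectories instead of single steps.

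The theorem also applies to supervised learning. For logistic regression on non-separable data, \citet{meng2024} showed that gradient descent can cycle at any fraction of the local stability threshold. \citet{meng2025} showed that normalizing the samples does not prevent this. They obtained positive results in dimension one and for uniformly distributed features on the sphere, and pointed toward sufficient conditions in higher dimensions. We give such a condition for nonnegative features, in any dimension and with any number of classes. For orthogonal samples with label smoothing we find the exact threshold.

\section{Notation and setup}
\label{sec:setup}

There are $N$ populations. Population $n$ has a demand $\mu_n>0$ and a finite nonempty set of routes $P_n$. The sets $P_n$ are disjoint and their union is $P$. A \emph{flow} is a vector $\by\in\R^P$ with $y_p\ge0$ and $\sum_{p\in P_n}y_p=\mu_n$ for every $n$. It is \emph{positive} if all its entries are positive.

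There is a finite set $E$ of resources, and route $p$ uses an amount $a_{ep}\ge0$ of resource $e$. The load of a resource and the cost of a route are
\[
f_e(\by)=\sum_{p\in P}a_{ep}y_p,
\qquad
c_p(\by)=\sum_{e\in E}a_{ep}\bigl(\alpha_e f_e(\by)+\beta_e\bigr),
\]
where $\alpha_e\ge0$ and $\beta_e\in\R$. Ordinary routing games have $a_{ep}\in\{0,1\}$ and $\beta_e\ge0$. The extra generality is used in section~\ref{sec:logistic}. The costs are \emph{linear} if all $\beta_e=0$. A flow is an \emph{equilibrium} if every population uses only its routes of least cost.

Given learning rates $\eta_n>0$ and a positive flow $\by^0$, MWU is the iteration
\begin{equation}
\label{eq:mwu}
y_p^{k+1}=\mu_n\,
\frac{y_p^k\,e^{-\eta_n c_p(\by^k)}}{\sum_{p'\in P_n}y_{p'}^k\,e^{-\eta_n c_{p'}(\by^k)}},
\qquad p\in P_n .
\end{equation}
We write $f_e^k=f_e(\by^k)$. Throughout, $\bt$ is an equilibrium, $b_e=f_e(\bt)$ are its loads, and $\bc^*=\bc(\bt)$ is its vector of route costs. For $u\ge0$ and $v>0$, and for flows $\bz,\by$ with $\by$ positive, put
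\[
d(u,v)=u\log\frac uv-u+v,
\qquad
V(\bz,\by)=\sum_{n=1}^N\frac1{\eta_n}\sum_{p\in P_n}d(z_p,y_p),
\]
with $0\log0=0$. We use the following standard facts.

\begin{enumerate}
\item The potential $\Phi=\sum_e(\frac12\alpha_ef_e^2+\beta_ef_e)$ is convex with gradient $\bc$. Its minimizers over flows are the equilibria \citep{beckmann}, so an equilibrium exists. For every flow $\by$,
\begin{equation}
\label{eq:potential}
\Phi(\by)-\Phi(\bt)=\langle\by-\bt,\bc^*\rangle+\frac12\sum_e\alpha_e\bigl(f_e(\by)-b_e\bigr)^2,
\end{equation}
and both terms on the right are nonnegative. In particular, $\alpha_eb_e$ and $\bc^*$ do not depend on the choice of $\bt$.

\item The function $d$ is homogeneous of degree one and $d(u,v)\ge(\sqrt u-\sqrt v)^2$. It satisfies the log-sum inequality $d(\sum_iu_i,\sum_iv_i)\le\sum_id(u_i,v_i)$.

\item Suppose $\by'$ is obtained from $\by$ by one step of the form \eqref{eq:mwu}, with an arbitrary vector $\boldsymbol\xi$ in place of the costs. Then every flow $\bz$ satisfies the three-point identity \citep{chen}
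\begin{equation}
\label{eq:three-point}
V(\bz,\by)-V(\bz,\by')=\langle\by'-\bz,\boldsymbol\xi\rangle+V(\by',\by).
\end{equation}
This follows by expanding $V$, because $\log(y_p/y'_p)-\eta_n\xi_p$ is constant on each $P_n$.

\item Costs are bounded on the set of flows. Hence there is $\kappa>0$ with
\begin{equation}
\label{eq:ratio}
\kappa\le y_p^{k+1}/y_p^k\le1/\kappa\qquad\text{for all }p\text{ and }k.
\end{equation}
\end{enumerate}

\begin{definition}[Shortest Routes and Congestion Delay]
The \emph{equilibrium cost} of population $n$ is $\ell_n=\min_{p\in P_n}c_p^*$. A route $p\in P_n$ is \emph{shortest} if $c^*_p=\ell_n$. The \emph{congestion delay} of a route $p$ is
\[
r_p=\sum_e a_{ep}\,\alpha_e b_e .
\]
\end{definition}

If all $\beta_e\ge0$, then $r_p\le\ell_n$ on the shortest routes of population $n$. By \eqref{eq:potential}, a flow is an equilibrium iff it uses only shortest routes and has load $b_e$ on every resource with $\alpha_e>0$.

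With this notation, the two questions of the paper are:
\begin{enumerate}
\item Which bound on $\eta_nr_p$ guarantees convergence, and at what speed (sections~\ref{sec:convergence} and~\ref{sec:rate})?
\item Can the bound be improved, or extended to costs of higher degree (sections~\ref{sec:exact} and~\ref{sec:superlinear})?
\end{enumerate}

\section{Convergence to equilibrium}
\label{sec:convergence}

Up to a constant, $V(\bt,\by)$ is a weighted cross-entropy in which the equilibrium plays the part of a soft label. Our first aim is to bound its change by a sum of terms that each involve one resource. Let $E_+=\{e:\alpha_eb_e>0\}$, and for $e\in E_+$ define
\[
m_e^k=\frac{f_e^k}{b_e}>0,\qquad w_e=\frac12\alpha_eb_e^2>0 .
\]
The second part of the next lemma separates the resources by convexity, in the spirit of iterative scaling \citep{darroch}.

\begin{lemma}
\label{lem:step}
For all learning rates and all $k$,
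\begin{align}
V(\bt,\by^k)-V(\bt,\by^{k+1})
={}&\langle\by^{k+1}-\bt,\bc^*\rangle+\sum_{e\notin E_+}\alpha_ef_e^kf_e^{k+1}\notag\\
&+\sum_{e\in E_+}2w_e(m_e^k-1)(m_e^{k+1}-1)+V(\by^{k+1},\by^k),
\label{eq:step}
\end{align}
and
\begin{equation}
\label{eq:logsum}
\sum_{e\in E_+}w_e\,d(m_e^{k+1},m_e^k)\le\frac12\sum_{p\in P}r_p\,d(y_p^{k+1},y_p^k).
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:three-point} with $\bz=\bt$ and $\boldsymbol\xi=\bc(\by^k)$, and note that
\[
\langle\by^{k+1}-\bt,\bc(\by^k)-\bc^*\rangle=\sum_e\alpha_e(f_e^k-b_e)(f_e^{k+1}-b_e).
\]
Since $\alpha_eb_e=0$ outside $E_+$, this gives \eqref{eq:step}. For $e\in E_+$, homogeneity and the log-sum inequality give
\[
b_e\,d(m_e^{k+1},m_e^k)=d(f_e^{k+1},f_e^k)\le\sum_pa_{ep}\,d(y_p^{k+1},y_p^k).
\]
Multiplying by $\alpha_eb_e/2$ and summing over $e$ gives \eqref{eq:logsum}.
\end{proof}

If $\eta_nr_p\le2$ on all routes, the second line of \eqref{eq:step} is therefore at least $\sum_{e\in E_+}w_e\,g(m_e^k,m_e^{k+1})$, where
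\[
g(u,v)=d(v,u)+2(u-1)(v-1)=v\log v+v(2u-2-\log u)-u-v+2 .
\]
The function $g$ takes negative values. Nevertheless, its sum around any cycle is nonnegative. To prove this we replace $2u-2-\log u$, which is smallest at $u=1/2$, by the nondecreasing minorant
\[
\varphi(u)=
\begin{cases}
\log2-1,&0\le u\le1/2,\\
2u-2-\log u,&u\ge1/2 .
\end{cases}
\]
For $u,v\ge0$ define
\begin{equation}
\label{eq:ghat}
\widehat g(u,v)=v\log v+v\varphi(u)-u-v+2,
\qquad
S(u,v)=\widehat g(u,v)+\widehat g(v,u).
\end{equation}
Then $\widehat g\le g$, with equality when $u\ge1/2$. Lemma~\ref{lem:pairs} (appendix) shows that $S$ is positive except at $(1,1)$, where it vanishes. So for $B\ge1$ the function
\[
R_B(u)=\frac12\min_{0\le v\le B}S(u,v)
\]
is continuous and nonnegative on $[0,B]$, and it vanishes only at $u=1$.

\begin{lemma}[Cyclic Inequality]
\label{lem:cyclic}
Let $u_1,\dots,u_K\in[0,B]$ and $u_{K+1}=u_1$. Then
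\[
\sum_{k=1}^K\widehat g(u_k,u_{k+1})\ge\sum_{k=1}^KR_B(u_k)\ge0 .
\]
\end{lemma}

\begin{proof}
Let $s_1\le\dots\le s_K$ be the same numbers in sorted order. Since $\varphi$ is nondecreasing, the rearrangement inequality gives
\[
\sum_{k=1}^K\varphi(u_k)\,u_{k+1}\ge\sum_{j=1}^K\varphi(s_j)\,s_{K+1-j}.
\]
Every other term of $\widehat g$ depends on at most one argument, so its sum does not depend on the ordering. Hence
\[
\sum_{k=1}^K\widehat g(u_k,u_{k+1})
\ge\sum_{j=1}^K\widehat g(s_j,s_{K+1-j})
=\frac12\sum_{j=1}^KS(s_j,s_{K+1-j})
\ge\sum_{j=1}^KR_B(s_j).\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:open}
Let $u_0,u_1,\dots$ be a bounded sequence of positive numbers, and let $G_K=\sum_{k=0}^{K-1}g(u_k,u_{k+1})$. Then
\begin{enumerate}
\item $G_K\ge-d(u_0,1)-d(1,u_K)$;
\item $G_K\ge-(2+u_0+u_K)$;
\item if $\sup_KG_K<\infty$, then $u_k\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
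Let $B\ge1$ bound the sequence. Lemma~\ref{lem:cyclic}, applied to the cycle $1,u_0,\dots,u_K$, gives
\begin{equation}
\label{eq:closed}
G_K\ge\sum_{k=0}^KR_B(u_k)-d(u_0,1)-\widehat g(u_K,1).
\end{equation}
We have $\widehat g(u,1)\le g(u,1)=d(1,u)$, which proves the first claim. We also have $\widehat g(u,1)=\varphi(u)-u+1\le1+u$. Thus $\sup_KG_K<\infty$ implies $\sum_kR_B(u_k)<\infty$, which proves the third.

For the second claim we use two pointwise bounds. Minimizing over $v$ gives
\[
g(u,v)\ge2-u-ue^{2-2u}\ge-u,
\]
because $ue^{2-2u}\le e/2$. Also, $g(u,v)\ge2(v-1)\ge v$ when $u,v>2$. If all of $u_0,\dots,u_K$ exceed $2$, then $G_K\ge0$. Otherwise let $j$ be the first index with $u_j\le2$. We claim that $G_j\ge-u_0$. This is immediate for $j\le1$. For $j\ge2$, the last term of $G_j$ is at least $-u_{j-1}$, the preceding term is at least $u_{j-1}$, and the others are positive. Finally, $d(u_j,1)\le1$, so \eqref{eq:closed} applied to $u_j,\dots,u_K$ gives $G_K-G_j\ge-2-u_K$.
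\end{proof}

We can now prove the main result. It places no condition on routes that are not shortest.

\begin{theorem}[Convergence, arbitrary network]
\label{thm:main}
Assume that
\[
\eta_n\,r_p\le2\qquad\text{for every }n\text{ and every shortest route }p\in P_n .
\]
Then MWU converges to an equilibrium from every positive initial flow. In particular, when all $\beta_e\ge0$, it is sufficient that $\eta_n\ell_n\le2$ for every $n$.
\end{theorem}

\begin{proof}
Let
\[
\delta_k=\frac12\sum_{p\text{ not shortest}}r_p\,d(y_p^{k+1},y_p^k).
\]
By \eqref{eq:ratio}, $d(y_p^{k+1},y_p^k)$ is at most a constant times $y_p^k$. By Lemma~\ref{lem:decay} (appendix), $y_p^k$ decays geometrically when $p$ is not shortest. Therefore $\sum_k\delta_k<\infty$.

The assumption bounds the right side of \eqref{eq:logsum} by $V(\by^{k+1},\by^k)+\delta_k$. Substituting into \eqref{eq:step}, we obtain, for every equilibrium $\bt$,
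\begin{equation}
\label{eq:descent}
V(\bt,\by^k)-V(\bt,\by^{k+1})+\delta_k
\ge\sum_{e\in E_+}w_e\,g(m_e^k,m_e^{k+1})+\sum_{e\notin E_+}\alpha_ef_e^kf_e^{k+1}.
\end{equation}

Sum this over $k<K$. Since $V\ge0$, the left side is bounded above uniformly in $K$. The loads are bounded, so by part 2 of Corollary~\ref{cor:open} the contribution of each resource to the right side is bounded below. Each contribution is thus bounded above as well. For $e\in E_+$, part 3 gives $f_e^k\to b_e$. If $\alpha_e>0$ and $b_e=0$, then \eqref{eq:ratio} gives $\kappa\sum_k(f_e^k)^2\le\sum_kf_e^kf_e^{k+1}<\infty$, so again $f_e^k\to b_e$. The flow on routes that are not shortest tends to zero. It follows that every limit point of $(\by^k)$ is an equilibrium.

Now take $\bt$ to be one of these limit points. Summing \eqref{eq:descent} over $j\le k<K$ and using part 1 of Corollary~\ref{cor:open},
\[
V(\bt,\by^K)\le V(\bt,\by^j)+\sum_{k\ge j}\delta_k+\sum_{e\in E_+}w_e\bigl(d(m_e^j,1)+d(1,m_e^K)\bigr).
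\]
Let $K\to\infty$, and then let $j\to\infty$ along a subsequence on which $\by^j\to\bt$. Every term on the right tends to zero. Hence $V(\bt,\by^K)\to0$ and $\by^K\to\bt$.
\end{proof}

To see why a sum over time was used, take $M$ identical links with unit demand and cost equal to load. The theorem allows $\eta\le2M$. Near the even split over just two of the links, one step multiplies the difference of their loads by about $1-\eta/2$, so $\Phi$ can increase as soon as $\eta>4$. If $\eta=2M$, and half of the demand is on one link with the rest spread evenly, then one step changes $\eta V(\bt,\cdot)$ by an amount that tends to $1-\log2>0$ as $M\to\infty$.

\section{Convergence rate}
\label{sec:rate}

When the condition holds strictly, and on all routes, the same argument is quantitative. We measure the error of a flow by
\[
\Gamma(\by)=\langle\by-\bt,\bc^*\rangle+\sum_e\alpha_eb_e\Bigl(\sqrt{f_e(\by)}-\sqrt{b_e}\Bigr)^2 .
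\]
The first term is the extra cost, at equilibrium prices, of using routes that are not shortest. The second is a squared Hellinger distance between loads, with each resource weighted by its congestion delay at equilibrium.

\begin{theorem}[Total error]
\label{thm:rate}
Let $0<\gamma<1$, and assume $\eta_nr_p\le2\gamma$ for every $n$ and every $p\in P_n$. Then
\[
\sum_{k=1}^\infty\Gamma(\by^k)\le\frac3{1-\gamma}\left(V(\bt,\by^0)+4\sum_{n=1}^N\frac{\mu_n}{\eta_n}\right).
\]
\end{theorem}

\begin{proof}
Put $V_0=V(\bt,\by^0)$ and $\Lambda=4\sum_n\mu_n/\eta_n$. Fix $K$, and let
\begin{gather*}
J=\sum_{k=1}^K\langle\by^k-\bt,\bc^*\rangle,\\
G=\sum_{k=0}^{K-1}\sum_{e\in E_+}w_e\,g(m_e^k,m_e^{k+1}),
\qquad
H=\sum_{k=0}^{K-1}\sum_{e\in E_+}w_e\,d(m_e^{k+1},m_e^k).
\end{gather*}
The right side of \eqref{eq:logsum} is now at most $\gamma V(\by^{k+1},\by^k)$. Summing \eqref{eq:step} therefore gives
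\[
J+G+\left(\frac1\gamma-1\right)H\le V_0 .
\]
By part 2 of Corollary~\ref{cor:open},
\[
-G\le\sum_{e\in E_+}w_e(2+m_e^0+m_e^K)=\frac12\sum_pr_p(2t_p+y_p^0+y_p^K)\le\Lambda .
\]
As $J,H\ge0$, we conclude that $J+G\le V_0$ and $H\le\gamma(V_0+\Lambda)/(1-\gamma)$.

Next, $|\sqrt u-1|\le|\sqrt v-\sqrt u|$ if $u,v$ lie on opposite sides of $1$, and $|\sqrt u-1|\le|\sqrt{uv}-1|$ if they lie on the same side. Hence
\[
(\sqrt u-1)^2\le(\sqrt v-\sqrt u)^2+(\sqrt{uv}-1)^2=2(\sqrt v-\sqrt u)^2+(u-1)(v-1),
\]
which implies $2(\sqrt u-1)^2\le g(u,v)+3d(v,u)$. Applying this with $u=m_e^k$ and $v=m_e^{k+1}$,
\[
\sum_{k=1}^{K-1}\Gamma(\by^k)\le J+G+3H\le\frac{3(V_0+\Lambda)}{1-\gamma}.
\]
Letting $K\to\infty$ completes the proof.
\end{proof}

For example, let a single population of demand $\mu$ start from the uniform flow and use $\eta=1/r$, where $r=\max_pr_p>0$. Then $V_0\le\mu r\log|P|$, and so
\[
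\frac1K\sum_{k=1}^K\Gamma(\by^k)\le\frac{6\mu r\,(4+\log|P|)}K .
\]
The costs of flows far from equilibrium do not enter this bound.

\section{Exact threshold for linear costs}
\label{sec:exact}

In this section and the next there is one population, and we drop the index $n$.

\begin{theorem}[Exact threshold]
\label{thm:exact}
Assume that the costs are linear, that some equilibrium $\bt$ is positive, and that $\ell>0$. Assume also that the routes can be divided into two nonempty families with no resource in common. Then MWU converges from every positive initial flow iff $\eta\ell\le2$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, let $\theta_*\in(0,1)$ be the share of the demand that $\bt$ gives to the first family. For $\theta\in(0,1)$, form a flow by multiplying $\bt$ by $\theta/\theta_*$ on the first family and by $(1-\theta)/(1-\theta_*)$ on the second. Every route costs $\ell$ under $\bt$. Under the new flow, all routes of the first family therefore cost $\ell\theta/\theta_*$, and all routes of the second cost $\ell(1-\theta)/(1-\theta_*)$. Consequently MWU preserves this set of flows. In the coordinate $s=\log\frac\theta{1-\theta}$ it acts by
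\[
s\mapsto s-\frac{\eta\ell}{\theta_*(1-\theta_*)}\,(\theta-\theta_*).
\]
If $\eta\ell>2$, Lemma~\ref{lem:repelling} (appendix) shows that the iterates fail to converge for all but countably many initial values of $\theta$.
\end{proof}

\begin{corollary}[Carrying Capacity]
\label{cor:capacity}
On $M\ge2$ parallel links with costs $\alpha_if$, $\alpha_i>0$, MWU converges from every positive initial flow iff the demand satisfies
\[
\mu\le\frac2\eta\sum_{i=1}^M\frac1{\alpha_i}.
\]
\end{corollary}

\begin{proof}
The equilibrium is $t_i=\ell/\alpha_i$ with $\ell=\mu/\sum_i\alpha_i^{-1}$. Apply Theorem~\ref{thm:exact}.
\end{proof}

For $M=2$ this is the threshold of \citet{bielawski}.

\section{Cycles for superlinear costs}
\label{sec:superlinear}

Consider $M$ identical parallel links with unit demand and cost $f^q$. The equilibrium is uniform, and its cost is $\ell=M^{-q}$. The linearization of MWU there is multiplication by $1-q\eta\ell$, so the equilibrium is locally stable when $q\eta\ell<2$. For two links this threshold appears in \citet{piliouras}. One might expect a global result under a condition of the same form, but there is none.

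\begin{theorem}[No threshold above degree one]
\label{thm:superlinear}
For every $q>1$ and $\epsilon>0$ there are $M$ and $\eta$ such that $\eta\ell<\epsilon$ and MWU has a nonconstant periodic orbit of positive flows.
\end{theorem}

\begin{proof}
Take $\rho$, $M$ and $u_1,\dots,u_{M+1}$ from Lemma~\ref{lem:ricker} (appendix), and set
\[
Z=\sum_{j=1}^Mu_j^{1/q},\qquad y_j=\frac{u_j^{1/q}}Z,\qquad\eta=\frac{Z^q}q .
\]
Then $\eta y_j^q=u_j/q$, and so $y_j\exp(-\eta y_j^q)=e^{-\rho/q}\,y_{j+1}$, where $y_{M+1}=y_1$. Thus MWU shifts the coordinates of $\by$ cyclically. The links are identical, so the orbit is periodic. It is not constant, since $u_2>u_1$.

The bounds in Lemma~\ref{lem:ricker} give $Z\le e^{(\rho-1)/q}+(1-e^{-2/q})^{-1}$ and $M\ge e^{\rho-1}/\rho$. Since $q>1$, we have $\eta\ell=(Z/M)^q/q\to0$ as $\rho\to\infty$.
\end{proof}

\section{Step size bounds for multi-class logistic regression}
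\label{sec:logistic}

Let $\bX\in\R^{D\times N}$ have the samples $\bx^{(n)}$ as its columns. Let the columns $\bt^{(n)}$ of $\bT\in\R^{C\times N}$ be probability vectors over $C\ge2$ classes, which may be hard or soft labels. For $\bW\in\R^{C\times D}$, let $\bY=\boldsymbol\sigma(\bW\bX)$, where the softmax $\boldsymbol\sigma$ is applied to each column. The mean cross-entropy and its gradient are
\[
L(\bW)=-\frac1N\sum_{n=1}^N\sum_{i=1}^Ct_i^{(n)}\log y_i^{(n)},
\qquad
\nabla L(\bW)=\frac1N(\bY-\bT)\bX^\intercal .
\]
Gradient descent is the iteration $\bW^{k+1}=\bW^k-\eta\nabla L(\bW^k)$. With hard labels $L$ need not have a minimizer. \citet{nwaigwe} proved that it has one, for every $\bX$, when all entries of $\bT$ are positive.

\begin{theorem}[Nonnegative features]
\label{thm:logistic}
Assume that all entries of $\bX$ are nonnegative and that
\[
\eta\,\max_{i,n}\ \frac1N\sum_{n'=1}^Nt_i^{(n')}\bigl\langle\bx^{(n')},\bx^{(n)}\bigr\rangle\le2 .
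\]
Then, from every $\bW^0$, the predictions $\bY^k$ converge and $L(\bW^k)\to\inf L$. If $L$ has a minimizer, in particular if $\bT$ is positive, then $\bW^k$ converges to a minimizer.
\end{theorem}

\begin{proof}
Regard sample $n$ as a population with demand $1$, rate $\eta$, and routes $(i,n)$ for $1\le i\le C$. The resources are the pairs $(i,j)$ with $1\le j\le D$. Route $(i,n)$ uses an amount $x_j^{(n)}$ of resource $(i,j)$, and it uses no resource of another class. The matrix of loads is then $\bY\bX^\intercal$. Give resource $(i,j)$ the cost $(f-(\bT\bX^\intercal)_{ij})/N$.

The matrix of route costs is $\frac1N(\bY-\bT)\bX^\intercal\bX$. A gradient step subtracts $\eta$ times this matrix from $\bW\bX$, so $\bY^k$ follows \eqref{eq:mwu}. The flow $\bT$ makes all costs zero and is therefore an equilibrium. Its congestion delays are the quantities under the maximum in the assumption. By Theorem~\ref{thm:main}, $\bY^k$ converges to an equilibrium $\bY^\infty$, which satisfies $\bY^\infty\bX^\intercal=\bT\bX^\intercal$.

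The loss depends on the labels only through $\bT\bX^\intercal$, so we may replace $\bT$ by $\bY^\infty$. This gives, for a constant $L_0$,
\[
L(\bW)=L_0+\frac1N\sum_{i,n}d\bigl(Y^\infty_{in},\boldsymbol\sigma(\bW\bX)_{in}\bigr).
\]
Hence $L(\bW^k)\to L_0=\inf L$. If the infimum is attained at $\widehat\bW$, then $\bY^\infty=\boldsymbol\sigma(\widehat\bW\bX)$ is positive.

It remains to show that $\bW^k$ converges whenever $\bY^k$ has a positive limit. The matrix $\mathbf U^k=\bW^k-\bW^0$ has zero column sums. Therefore $\mathbf U^k\bX$ is obtained from $\log\bY^k-\log\bY^0$ (entrywise) by subtracting column means, and so it converges. The rows of $\mathbf U^k$ lie in the span of the samples, and $\mathbf U\mapsto\mathbf U\bX$ is injective on the space of such matrices. Thus $\mathbf U^k$ converges.
\end{proof}

\begin{corollary}
\label{cor:frequency}
Suppose the samples are nonnegative and $\|\bx^{(n)}\|_2\le1$. Let $\pi=\max_i\frac1N\sum_nt_i^{(n)}$ be the largest class frequency. Then the conclusions of Theorem~\ref{thm:logistic} hold for $\eta\le2/\pi$. For balanced classes this is $\eta\le2C$, and no larger bound is valid for all such data.
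\end{corollary}

\begin{proof}
All inner products are at most $1$, which gives the first claim. If all samples equal one unit vector and the classes are balanced, their common prediction follows MWU on $C$ links with unit slopes and unit demand. Corollary~\ref{cor:capacity} gives the second claim.
\end{proof}

For comparison, the Hessian bound of \citet{bohning} guarantees convergence for $\eta<4/\lambda_{\max}(\bX\bX^\intercal/N)$. Over the data in Corollary~\ref{cor:frequency} this gives only $\eta<4$, whatever the number of classes, although on particular datasets it can be the larger bound.

The sign assumption cannot be dropped. Take $D=1$, the two samples $\pm1$, and uniform labels. At $\mathbf w=s(\mathbf e_1-\mathbf e_2)$ the gradient is
\[
\frac{\sinh s}{2\cosh s+C-2}\,(\mathbf e_1-\mathbf e_2).
\]
So gradient descent alternates between $\mathbf w$ and $-\mathbf w$ when $\eta=2s(2\cosh s+C-2)/\sinh s$. For $s=\log C$ this step size is at most $8\log C$.

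Finally, a suitable choice of resources can close the gap to the local stability threshold even when one class dominates each label. For two classes and a single sample, the next result reduces to Theorem~1 of \citet{meng2025}, together with its endpoint.

\begin{theorem}[Label smoothing, orthogonal samples]
\label{thm:smoothing}
Let the samples be nonzero and mutually orthogonal, with entries of any sign. Let $0<\epsilon\le1$, and suppose each label gives probability $t_1=1-\epsilon+\epsilon/C$ to one class and $t_2=\epsilon/C$ to every other class. Let $\lambda$ be the largest eigenvalue of the Hessian of $L$ at a minimizer. Then gradient descent converges to a minimizer from every $\bW^0$ iff $\eta\lambda\le2$.
\end{theorem}

\begin{proof}
A minimizer exists because $\bT$ is positive. At a minimizer $\bY=\bT$, because the samples are linearly independent. As in \citet{nwaigwe}, the Hessian there is
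\[
\frac1N\sum_n\mathbf Q^{(n)}\otimes\bx^{(n)}{\bx^{(n)}}^\intercal,
\qquad
\mathbf Q^{(n)}=\operatorname{diag}(\bt^{(n)})-\bt^{(n)}{\bt^{(n)}}^\intercal .
\]
The eigenvalues of $\mathbf Q^{(n)}$ are $0$, $t_2$ with multiplicity $C-2$, and $Ct_1t_2\ge t_2$. Put $\eta_n=\eta\|\bx^{(n)}\|_2^2/N$. By orthogonality, $\eta\lambda=Ct_1t_2\max_n\eta_n$. Also by orthogonality, the prediction $\by$ for sample $n$ follows MWU with rate $\eta_n$ and costs $\by-\bt^{(n)}$, independently of the other samples. Fix $n$, and number the classes so that $\bt^{(n)}=(t_1,t_2,\dots,t_2)$.

Suppose $\eta\lambda\le2$. Note that $t_1-t_2=1-\epsilon$. Consider a game with unit demand, one route for each class, and the following resources:
\begin{enumerate}
\item one used only by route $1$, with cost $\epsilon(f-t_1)$;
\item for each $i\ge2$, one used only by route $i$, with cost $f-t_2$;
\item one shared by routes $2,\dots,C$, with cost $(1-\epsilon)(f-1+t_1)$.
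\end{enumerate}
Route $i$ costs $y_i-t_i^{(n)}-(1-\epsilon)(y_1-t_1)$. The last term is common to all routes and does not affect MWU. The only equilibrium is $\bt^{(n)}$, and its congestion delays are
\[
r_1=\epsilon t_1,\qquad r_i=t_2+(1-\epsilon)(1-t_1)=\epsilon t_1\quad(i\ge2).
\]
Since $\epsilon t_1=Ct_1t_2$, Theorem~\ref{thm:main} applies to every sample and gives $\bY^k\to\bT$. The last paragraph of the proof of Theorem~\ref{thm:logistic} does not use the signs of $\bX$, so $\bW^k$ converges to a minimizer.

Suppose instead that $\eta_nCt_1t_2>2$ for some $n$. Predictions for that sample with $y_2=\dots=y_C$ keep this form, and every positive one arises from some $\bW^0$. In the coordinate $s=\log\frac{y_1}{1-y_1}$ they evolve by
\[
s\mapsto s-\frac{\eta_nC}{C-1}(y_1-t_1).
\]
As $\frac C{C-1}t_1(1-t_1)=Ct_1t_2$, Lemma~\ref{lem:repelling} provides initial values from which the predictions do not converge.
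\end{proof}

\appendix
\section*{Appendix: auxiliary lemmas}

The first lemma is the case of the cyclic inequality with two terms.

\begin{lemma}[Cycles of Length Two]
\label{lem:pairs}
The function $S$ in \eqref{eq:ghat} satisfies $S(u,v)>0$ for all $u,v\ge0$, except that $S(1,1)=0$.
\end{lemma}

\begin{proof}
First let $u,v\ge1/2$. The Cauchy--Schwarz inequality, applied to $\int_u^vs^{-1/2}\,ds$, gives $(v-u)\log(v/u)\ge4(\sqrt v-\sqrt u)^2$, with equality only for $u=v$. Hence
\begin{align*}
S(u,v)&=(v-u)\log\frac vu+4(u-1)(v-1)\\
&\ge4(\sqrt v-\sqrt u)^2+4(u-1)(v-1)=4(\sqrt{uv}-1)^2,
\end{align*}
and $S(u,v)=0$ only at $u=v=1$.

By symmetry it remains to treat $u\le1/2$. In this range
\[
S(u,v)=\bigl[u\log u+u(\varphi(v)-2)\bigr]+h(v),
\qquad h(v)=v\log(2v)-3v+4 .
\]
As a function of $u\ge0$, the bracket is convex. It is smallest at $u_v=e^{1-\varphi(v)}$, where it equals $-u_v$.

If $u_v\ge1/2$, the bracket is decreasing on $[0,1/2]$, so $S(u,v)\ge S(1/2,v)$. For $v\ge1/2$ this is positive by the first case. For $v<1/2$, we use $u_{1/2}=e^2/2>1/2$ and repeat the argument in the other variable to get $S(1/2,v)\ge S(1/2,1/2)=1$.

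If $u_v<1/2$, then $v>1/2$ and $u_v=ve^{3-2v}$, which is decreasing in $v$. It suffices to show $h(v)>u_v$. The function $h$ decreases on $[0,e^2/2]$ and has minimum value $4-e^2/2$. There are three ranges:
\begin{align*}
v\le\tfrac52:&\qquad h(v)\ge\tfrac52\log5-\tfrac72>0.52>u_v,\\
\tfrac52\le v\le3:&\qquad h(v)\ge3\log6-5>0.37>\tfrac52e^{-2}\ge u_v,\\
v\ge3:&\qquad h(v)\ge4-\tfrac12e^2>0.30>3e^{-3}\ge u_v.\qedhere
\end{align*}
\end{proof}

The next lemma holds for all learning rates. Convergence of time averages on parallel links is due to \citet{chotibut}. On a general network we use the correspondence between mirror descent and the conditional gradient method \citep{bach}.

\begin{lemma}[Decay of Routes That Are Not Shortest]
\label{lem:decay}
In the setting of section~\ref{sec:setup}, if $p$ is not a shortest route then $y_p^k\to0$ geometrically.
\end{lemma}

\begin{proof}
For $k\ge1$ let $\bar\by^k=\frac1k\sum_{j<k}\by^j$ and $\Delta_k=\Phi(\bar\by^k)-\Phi(\bt)$. The costs are affine, so $\by^k$ is obtained from $\by^0$ by a single multiplicative step with the vector $\boldsymbol\xi=k\,\bc(\bar\by^k)$. By \eqref{eq:three-point},
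\[
\langle\by^k-\bt,\bc(\bar\by^k)\rangle\le\frac{V_0}k,\qquad V_0=V(\bt,\by^0).
\]
By convexity, $\langle\bt-\bar\by^k,\bc(\bar\by^k)\rangle\le-\Delta_k$. We have $\bar\by^{k+1}=\bar\by^k+(\by^k-\bar\by^k)/(k+1)$. Since $\Phi$ is quadratic and flows are bounded, there is a constant $B$ with
\[
\Delta_{k+1}\le\Delta_k+\frac1{k+1}\left(\frac{V_0}k-\Delta_k\right)+\frac B{(k+1)^2}.
\]
Thus $(k+1)\Delta_{k+1}\le k\Delta_k+(V_0+B)/k$, which gives $\Delta_k=O(k^{-1}\log k)$. By \eqref{eq:potential}, $\bc(\bar\by^k)\to\bc^*$.

Let $p\in P_n$, and let $p'\in P_n$ be a shortest route. Then
\[
y_p^k\le\mu_n\frac{y_p^k}{y_{p'}^k}
=\mu_n\frac{y_p^0}{y_{p'}^0}\exp\Bigl(-\eta_nk\bigl(c_p(\bar\by^k)-c_{p'}(\bar\by^k)\bigr)\Bigr),
\]
and the difference of costs tends to $c_p^*-\ell_n>0$.
\end{proof}

The following standard observation about the two-link map is used for the lower bounds.

\begin{lemma}[Repelling Fixed Point]
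\label{lem:repelling}
Let $\theta(s)=e^s/(1+e^s)$ and $F(s)=s-a(\theta(s)-\theta_*)$, where $0<\theta_*<1$ and $a\theta_*(1-\theta_*)>2$. Then $\theta(F^k(s))$ converges for at most countably many $s$.
\end{lemma}

\begin{proof}
The only fixed point of $F$ is $s_*=\theta^{-1}(\theta_*)$. Since $F(s)>s$ below $s_*$ and $F(s)<s$ above it, no orbit tends to $\pm\infty$. If $\theta(F^k(s))$ converges, then $F^k(s)$ must therefore tend to $s_*$. But $F'(s_*)<-1$, so this happens only if $F^k(s)=s_*$ for some $k$. The map $F$ is real analytic and nonconstant, so each point has at most countably many preimages.
\end{proof}

The last lemma supplies periodic orbits of the Ricker map that consist of one peak and a long run of small values.

\begin{lemma}[Long Cycles of the Ricker Map]
\label{lem:ricker}
Let $u_1=1$ and $u_{j+1}=u_je^{\rho-u_j}$. There are arbitrarily large $\rho\ge3$ for which some integer $M\ge e^{\rho-1}/\rho$ satisfies
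\[
u_{M+1}=1,\qquad u_2=e^{\rho-1},\qquad u_j\le e^{-2(M+1-j)}\quad(3\le j\le M+1).
\]
\end{lemma}

\begin{proof}
For $\rho\ge3$ we have $u_2=e^{\rho-1}$ and $u_3=\exp(2\rho-1-e^{\rho-1})<1$. While $u_j\le1$, the ratio $u_{j+1}/u_j$ lies between $e^{\rho-1}\ge e^2$ and $e^\rho$. So there is a first index $\tau=\tau(\rho)\ge4$ with $u_\tau\ge1$, and
\[
\tau-3\ge\frac{e^{\rho-1}-2\rho+1}\rho .
\]
In particular $\tau-1\ge e^{\rho-1}/\rho$, which tends to infinity.

Suppose that $u_\tau>1$ for all $\rho\ge\rho_0$. Each $u_j$ is continuous in $\rho$, so $\tau$ would be locally constant on $[\rho_0,\infty)$, and hence constant. This is a contradiction. Thus $u_\tau=1$ for arbitrarily large $\rho$. Take $M=\tau-1$. The bound on $u_j$ follows from the lower bound on the ratios.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach(2015)]{bach}
F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM Journal on Optimization}, 25, 2015.

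\bibitem[Baigent et~al.(2023)]{baigent}
S.~Baigent, Z.~Hou, S.~Elaydi, E.~C. Balreira, and R.~Lu\'is. A global picture for the planar Ricker map: convergence to fixed points and identification of the stable/unstable manifolds. \emph{Journal of Difference Equations and Applications}, 29, 2023.

\bibitem[Bauschke et~al.(2017)]{bauschke}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42, 2017.

\bibitem[Beckmann et~al.(1956)]{beckmann}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem[Bielawski et~al.(2021)]{bielawski}
J.~Bielawski, T.~Chotibut, F.~Falniowski, G.~Kosiorowski, M.~Misiurewicz, and G.~Piliouras. Follow-the-Regularized-Leader routes to chaos in routing games. In \emph{ICML}, 2021. arXiv:2102.07974.

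\bibitem[B\"ohning(1992)]{bohning}
D.~B\"ohning. Multinomial logistic regression algorithm. \emph{Annals of the Institute of Statistical Mathematics}, 44, 1992.

\bibitem[Chen and Teboulle(1993)]{chen}
G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3, 1993.

\bibitem[Chotibut et~al.(2020)]{chotibut}
T.~Chotibut, F.~Falniowski, M.~Misiurewicz, and G.~Piliouras. The route to chaos in routing games: when is price of anarchy too optimistic? In \emph{NeurIPS}, 2020. arXiv:1906.02486.

\bibitem[Darroch and Ratcliff(1972)]{darroch}
J.~N. Darroch and D.~Ratcliff. Generalized iterative scaling for log-linear models. \emph{Annals of Mathematical Statistics}, 43, 1972.

\bibitem[Krichene et~al.(2014)]{krichene}
W.~Krichene, B.~Drigh\`es, and A.~M. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017, 2014.

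\bibitem[Li et~al.(2023)]{li}
J.~Li, Z.~Wang, and Y.~Nie. Wardrop equilibrium can be boundedly rational: a new behavioral theory of route choice. arXiv:2304.02500, 2023.

\bibitem[Meng et~al.(2024)]{meng2024}
S.~Y. Meng, A.~Orvieto, D.~Y. Cao, and C.~De~Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

\bibitem[Meng et~al.(2025)]{meng2025}
S.~Y. Meng, B.~Goujaud, A.~Orvieto, and C.~De~Sa. Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228, 2025 (revised version).

\bibitem[Nwaigwe and Rychlik(2020)]{nwaigwe}
D.~Nwaigwe and M.~Rychlik. On the existence of the maximum likelihood estimate and convergence rate under gradient descent for multi-class logistic regression. arXiv:2012.04576, 2020.

\bibitem[Palaiopanos et~al.(2017)]{palaiopanos}
G.~Palaiopanos, I.~Panageas, and G.~Piliouras. Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos. In \emph{NeurIPS}, 2017. arXiv:1703.01138.

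\bibitem[Piliouras et~al.(2026)]{piliouras}
G.~Piliouras, I.~Gemp, S.~Liu, and L.~Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

\end{thebibliography}

\end{document}
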